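# The Residual Is the Dual Solution: An Elementary Proof of Strong Duality for Vector-Output ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sahiner, Ergen, Pauly and Pilanci showed that weight-decay training of a two-layer ReLU network with $n$ samples, $c$ outputs and at least $nc+1$ neurons has the same optimal value as two convex programs, a semi-infinite dual and a finite-dimensional bi-dual. We give a short proof that uses no duality, minimax or separation theorem, no measures, and no norm other than those in the statement. One linear dependence bounds the width, and one quadratic expansion shows that the residual of an optimal network solves the dual. The bi-dual is then trapped between two equal values, and so is their copositive program. The argument also lowers the sufficient width to $n\kappa-\kappa(\kappa-1)/2$, where $\kappa=\min(n,c)$. This width is optimal when $c\ge n$.

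## 1 Introduction

In this paper, we revisit the strong duality theorem for vector-output two-layer ReLU networks (Sahiner et al., 2021, Theorem 1). The theorem equates three optimal values: those of the non-convex training problem, its semi-infinite dual, and a finite convex program over activation patterns. The usual strategy is to convert the network into a convex object and then apply convex duality to that object. We find that both steps can be omitted. Weight decay guarantees that an optimal network exists, and both convex solutions can be written down from its weights. The dual solution is its residual, and the bi-dual solution comes from sorting its neurons by activation pattern.

### 1.1 Related work

The theorem extends the scalar-output result of Pilanci & Ergen (2020). Its original proof rescales the layers and dualizes the second one with Sion's minimax theorem. It then invokes semi-infinite strong duality (Shapiro, 2009) and discretizes a measure with Helly's theorem. A second use of Sion's theorem yields the bi-dual, and a third yields the copositive program. Wang et al. (2023) carry the duality approach over to deep parallel networks.

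A second approach uses the atomic norm $\Omega(F)$, the least weight decay with which a network of any width can output $F$. The work closest to ours is that of Haeffele & Vidal (2015; 2017). They prove that $\Omega$ is convex and attained with $nc$ neurons (2015, Proposition 11), and they certify global optimality through its polar and subdifferential. Two moves that we use appear in their analysis: removing a neuron along a linear dependence, and perturbing a minimizer by rescaling it or adding a small neuron. We apply these moves directly to the training objective, so that $\Omega$ and its convex analysis are never needed. The moves have older roots in Carathéodory's argument, used for $\ell_1$ problems by Rosset et al. (2007), and in the convex networks of Bengio et al. (2005). That a residual solves the dual is familiar from the Lasso (Osborne et al., 2000).

For scalar outputs, Wang et al. (2022) and Mishkin et al. (2022) relate networks to the finite convex program by maps in both directions. We borrow their grouping of neurons, and need only the direction from networks to the convex program. The shortest proof of the full theorem that we can assemble from earlier work combines such maps with the properties of $\Omega$ and Fenchel duality. We call it the *atomic-norm route* and compare with it in Table 1.

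Other works treat different convex models of vector-output networks. Shenouda et al. (2024) use vector-valued measures and obtain the width bound $\min(n^2,nc)$. Prakhya et al. (2025) give a completely positive lifting, and a recent letter (IEEE SPL, 2026) proposes a semidefinite relaxation based on an atomic norm. Our sharper width is the count that Chernoff (1953) found for the support of optimal experimental designs, a subject linked to the group Lasso by Sagnol & Pauwels (2019).

### 1.2 Contributions

- We prove the full theorem, including attainment of all three optima, from three short lemmas. The only existence theorem used is that a continuous coercive function has a minimizer. The individual moves are known, and our contribution is to show that they suffice on their own.
- We obtain the copositive formulation (Sahiner et al., 2021, Theorem 3) from the same residual, with no further duality.
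- We lower the sufficient width, and show that the new bound is optimal when $c\ge n$.

## 2 Preliminaries

Fix data $X\in\mathbb R^{n\times d}$, labels $Y\in\mathbb R^{n\times c}$ and $\beta>0$. We write $\langle\cdot,\cdot\rangle$ for the trace inner product and $\|\cdot\|_*$ for the nuclear norm. Training with $m$ neurons is the problem

$$
p^*=\min_{u_j\in\mathbb R^d,\ v_j\in\mathbb R^c}\ \frac12\Big\|\sum_{j=1}^m (Xu_j)_+v_j^\top-Y\Big\|_F^2+\frac\beta2\sum_{j=1}^m\big(\|u_j\|_2^2+\|v_j\|_2^2\big).\tag{1}
$$

The neuron $(u_j,v_j)$ has *output* $F_j=(Xu_j)_+v_j^\top$ and *cost* $\rho_j=\frac12(\|u_j\|_2^2+\|v_j\|_2^2)$. A *network* is a finite list of neurons of any length. It has output $F=\sum_jF_j$, cost $\rho=\sum_j\rho_j$ and objective value

$$
L(F,\rho):=\tfrac12\|F-Y\|_F^2+\beta\rho .
$$

To *reweight* a neuron by $\lambda\ge0$ is to multiply both $u_j$ and $v_j$ by $\sqrt\lambda$. This multiplies its output and its cost by $\lambda$.

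Let $D_1,\dots,D_P$ be the distinct matrices $\operatorname{diag}(\mathbf 1_{Xu\ge0})$ for $u\in\mathbb R^d$, and let $\mathcal R_i=\{u:(2D_i-I)Xu\ge0\}$. These cones cover $\mathbb R^d$, since each $u$ lies in the cone of its own pattern. Checking each coordinate gives

$$
(Xu)_+=D_iXu\qquad\text{for all }u\in\mathcal R_i.\tag{2}
$$

The constrained nuclear norms of Sahiner et al. (2021) are defined by

$$
\mathcal K_i=\operatorname{conv}\{uv^\top:u\in\mathcal R_i,\ \|uv^\top\|_*\le1\},\qquad 
\|V\|_{\mathcal K_i,*}=\min\{t\ge0:V\in t\mathcal K_i\},
$$

with value $+\infty$ if no such $t$ exists. Recall that $\|uv^\top\|_*=\|u\|_2\|v\|_2$.

### 2.1 Warm-Up: Completing the Square

For $Z\in\mathbb R^{n\times c}$, let $g(Z)=\frac12\|Y\|_F^2-\frac12\|Z-Y\|_F^2$. Call $Z$ *feasible* if $\|Z^\top(Xu)_+\|_2\le\beta$ whenever $\|u\|_2\le1$. By homogeneity and Cauchy–Schwarz, this is equivalent to

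$$
\langle Z,(Xu)_+v^\top\rangle\le\beta\|u\|_2\|v\|_2\qquad\text{for all }u,v.\tag{3}
$$

Expanding the squares shows that, for arbitrary $F$, $\rho$ and $Z$,

$$
L(F,\rho)=g(Z)+\tfrac12\|Y-F-Z\|_F^2+\big(\beta\rho-\langle Z,F\rangle\big).\tag{4}
$$

The middle term vanishes exactly when $Z$ is the residual $Y-F$, which makes the residual the natural candidate for a dual solution.

## 3 Strong Duality

### 3.1 The dual and the bi-dual

**Theorem 1** (Sahiner et al., 2021). *Let $m\ge nc$. For every $\beta>0$, problem (1) has the same value as its convex semi-infinite dual:*

$$
p^*=d^*:=\max_{Z:\ \|Z^\top(Xu)_+\|_2\le\beta\ \ \forall\|u\|_2\le1}\ -\tfrac12\|Z-Y\|_F^2+\tfrac12\|Y\|_F^2 .\tag{5}
$$

*It also has the same value as the finite-dimensional convex bi-dual:*

$$
p^*=\min_{V_1,\dots,V_P\in\mathbb R^{d\times c}}B(V),\qquad B(V):=\frac12\Big\|\sum_{i=1}^PD_iXV_i-Y\Big\|_F^2+\beta\sum_{i=1}^P\|V_i\|_{\mathcal K_i,*}.\tag{6}
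$$

*All three optima are attained.*

The original statement asks for a threshold $m^*\le nc+1$, and here $m^*=nc$ serves for all $X$, $Y$ and $\beta$. The proof is in Appendix A.1.1.

The idea is that extra neurons cannot improve an optimal network of width at least $nc$, because any surplus can be pruned away. So adding a small neuron does not help, which says that the residual is feasible. Rescaling the network does not help either, which says that the last term of (4) is zero. Hence $p^*$ is a value of the dual objective. The bi-dual lies between the dual and the primal, and must share that value.

**Table 1:** Tools used by three proofs of Theorem 1.

| | Original proof | Atomic-norm route | This paper |
|---|---|---|---|
| Auxiliary object | rescaled problem, measure on neurons | the norm $\Omega$ and its polar | none |
| Width bound | discretization, Helly's theorem | Carathéodory's theorem, attainment of $\Omega$ | one linear dependence |
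| Dual (5) | Sion's theorem, semi-infinite duality | Fenchel duality or subdifferential calculus | one quadratic expansion |
| Bi-dual (6) | Sion's theorem again | maps in both directions | identity (4) and one map |

**Remark 1.1.** The proof never converts a solution of (6) into a network, but this is easily done afterwards. Write $V_i=\sum_l\lambda_{il}u_{il}v_{il}^\top$ with $u_{il}\in\mathcal R_i$, $\|u_{il}\|_2,\|v_{il}\|_2\le1$, $\lambda_{il}\ge0$ and $\sum_l\lambda_{il}=\|V_i\|_{\mathcal K_i,*}$. The neurons $(u_{il},v_{il})$, reweighted by $\lambda_{il}$, have objective value at most $B(V)$. Lemma 3 prunes them to at most $nc$.

### 3.2 How many neurons are needed?

At an optimum, the second layer is determined by the first layer and the residual. This confines the neuron outputs to a smaller space.

**Corollary 1.1.** *Let $\kappa=\min(n,c)$. Theorem 1 holds whenever $m\ge n\kappa-\kappa(\kappa-1)/2$. For $c\ge n$ this threshold is $n(n+1)/2$, and there are data for which $p^*>d^*$ at every smaller width.*

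## 4 Neural networks and copositive programs

The same method applies to any program that can be placed between the dual and the primal. Define the convex cones $\mathcal C_i=\operatorname{conv}\{uu^\top:u\in\mathcal R_i\}$. For $U_i\in\mathcal C_i$, put $M(U)=\sum_i(D_iX)U_i(D_iX)^\top$.

**Theorem 2** (Sahiner et al., 2021, Theorem 3). *For $m$ as in Corollary 1.1 and every $\beta>0$,*

$$
p^*=\min_{U_i\in\mathcal C_i}\Phi(U),\qquad \Phi(U):=\tfrac12\operatorname{tr}\!\big(Y^\top(I+2M(U))^{-1}Y\big)+\beta^2\sum_{i=1}^P\operatorname{tr}U_i .
$$

A solution is again read off from an optimal network. Within each activation pattern we sum $u_ju_j^\top/(2\beta)$, where for (6) we sum $u_jv_j^\top$.

## 5 Conclusion

We derived the dual, the bi-dual and the copositive form of vector-output ReLU training from a single optimal network. The dual rests on homogeneity and a dimension count, and piecewise linearity enters only when neurons are grouped. Appendix A.2 records the resulting extensions to other architectures and losses. We have not determined whether the width in Corollary 1.1 is optimal for $c<n$.

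## References

Y. Bengio, N. Le Roux, P. Vincent, O. Delalleau and P. Marcotte. Convex neural networks. *NIPS*, 2005.

H. Chernoff. Locally optimal designs for estimating parameters. *Annals of Mathematical Statistics*, 24, 1953.

B. D. Haeffele and R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540, 2015.

B. D. Haeffele and R. Vidal. Global optimality in neural network training. *CVPR*, 2017.

[IEEE SPL] Shallow neural network training via atomic norms and semidefinite programming. *IEEE Signal Processing Letters*, 33, 2026. doi:10.1109/LSP.2025.3643361.

A. Mishkin, A. Sahiner and M. Pilanci. Fast convex optimization for two-layer ReLU networks: Equivalent model classes and cone decompositions. *ICML*, 2022.

M. R. Osborne, B. Presnell and B. A. Turlach. On the LASSO and its dual. *Journal of Computational and Graphical Statistics*, 9, 2000.

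M. Pilanci and T. Ergen. Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks. *ICML*, 2020.

K. Prakhya, T. Birdal and A. Yurtsever. Convex formulations for training two-layer ReLU neural networks. *ICLR*, 2025.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

S. Rosset, G. Swirszcz, N. Srebro and J. Zhu. $\ell_1$ regularization in infinite dimensional feature spaces. *COLT*, 2007.

G. Sagnol and E. Pauwels. An unexpected connection between Bayes A-optimal designs and the group Lasso. *Statistical Papers*, 60, 2019.

A. Sahiner, T. Ergen, J. Pauly and M. Pilanci. Vector-output ReLU neural network problems are copositive programs: Convex analysis of two layer networks and polynomial-time algorithms. *ICLR*, 2021. arXiv:2012.13329.

A. Shapiro. Semi-infinite programming, duality, discretization and optimality conditions. *Optimization*, 58, 2009.

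J. Shenouda, R. Parhi, K. Lee and R. D. Nowak. Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression. *JMLR*, 25, 2024.

Y. Wang, J. Lacotte and M. Pilanci. The hidden convex optimization landscape of regularized two-layer ReLU networks: An exact characterization of optimal solutions. *ICLR*, 2022.

Y. Wang, T. Ergen and M. Pilanci. Parallel deep neural networks have zero duality gap. *ICLR*, 2023.

## A Appendix

### A.1 Proofs

#### A.1.1 Proof of Theorem 1

We first remove surplus neurons.

**Lemma 3.** *Every network can be replaced by one with the same output, no larger cost, and linearly independent neuron outputs. The new network therefore has at most $nc$ neurons.*

**Proof.** Discard zero neurons, so that every $\rho_j>0$. Suppose $\sum_ja_jF_j=0$ with $a\ne0$. Choose the sign of $a$ so that $\sum_ja_j\rho_j\ge0$. Then some $a_j$ is positive, and we scale $a$ so that $\max_ja_j=1$. Reweighting neuron $j$ by $1-a_j\ge0$ preserves the output, does not raise the cost, and makes a neuron zero. Repeat until no dependence remains. ∎

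Next, we find the dual solution.

**Lemma 4.** *If $m\ge nc$, then (1) has a minimizer. Its residual $Z^*$ is feasible and satisfies $g(Z^*)=p^*$.*

**Proof.** The objective of (1) is continuous and coercive, so it has a minimizer. Let $F^*$ be its output, $\rho^*$ its cost, and $Z^*=Y-F^*$. By Lemma 3 and padding with zero neurons, no network of any width has value below $p^*$.

Let $A=(Xu)_+v^\top$ with $\|u\|_2,\|v\|_2\le1$. Reweight all neurons of the minimizer by $1+t\ge0$, and append $(u,v)$ reweighted by $s\ge0$. The result has output $F^*+tF^*+sA$ and cost at most $\rho^*+t\rho^*+s$. Comparing its value with $p^*$ gives

$$
0\le t\big(\beta\rho^*-\langle Z^*,F^*\rangle\big)+s\big(\beta-\langle Z^*,A\rangle\big)+\tfrac12\|tF^*+sA\|_F^2 .
$$

Taking $t=0$ and small $s>0$ gives $\langle Z^*,A\rangle\le\beta$, so $Z^*$ is feasible. Taking $s=0$ and small $t$ of both signs gives $\beta\rho^*=\langle Z^*,F^*\rangle$, so $p^*=g(Z^*)$ by (4). ∎

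It remains to place the bi-dual between the other two problems.

**Lemma 5.** *(a) For every feasible $Z$ and every $V$, we have $g(Z)\le B(V)$. (b) For every network with output $F$ and cost $\rho$, some $V$ satisfies $B(V)\le L(F,\rho)$.*

**Proof.** (a) By (2) and (3), the linear function $W\mapsto\langle Z,D_iXW\rangle$ is at most $\beta$ on the matrices $uv^\top$ that generate $\mathcal K_i$, and hence on all of $\mathcal K_i$. Thus $\langle Z,D_iXV_i\rangle\le\beta\|V_i\|_{\mathcal K_i,*}$. Now apply (4) with $F=\sum_iD_iXV_i$ and $\rho=\sum_i\|V_i\|_{\mathcal K_i,*}$, which we may assume finite.

(b) Partition the neurons into sets $J_1,\dots,J_P$ with $u_j\in\mathcal R_i$ for $j\in J_i$, and put $V_i=\sum_{j\in J_i}u_jv_j^\top$. By (2), $\sum_iD_iXV_i=F$. Since $\|u_j\|_2\|v_j\|_2\le\rho_j$, we have $u_jv_j^\top\in\rho_j\mathcal K_i$ for $j\in J_i$. Convexity gives $V_i\in(\sum_{j\in J_i}\rho_j)\mathcal K_i$, so $\sum_i\|V_i\|_{\mathcal K_i,*}\le\rho$. ∎

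Apply Lemma 5(b) to the minimizer from Lemma 4, and call the result $V^*$. For every feasible $Z$ and every $V$,

$$
g(Z)\le B(V^*)\le p^*=g(Z^*)\le B(V).
$$

So $Z^*$ solves (5), $V^*$ solves (6), and both values equal $p^*$. This proves Theorem 1. ∎

#### A.1.2 Proof of Corollary 1.1

*Sufficiency.* By Lemmas 3 and 4, some network is optimal among all widths and has linearly independent outputs $F_j$. Let $Z$ be its residual and $h_j=(Xu_j)_+$. The gradient in $v_j$ vanishes, so $\beta v_j=Z^\top h_j$ and $F_j=\beta^{-1}h_jh_j^\top Z$.

Every $F_j$ thus lies in the image of the map $G\mapsto GZ$ on symmetric $n\times n$ matrices. The kernel of this map consists of the symmetric matrices supported on $(\operatorname{range}Z)^\perp$, and $\dim(\operatorname{range}Z)^\perp\ge n-\kappa$. The number of neurons is therefore at most

$$
\binom{n+1}{2}-\binom{n-\kappa+1}{2}=n\kappa-\frac{\kappa(\kappa-1)}2 .
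$$

Hence $p^*$ is attained and constant from this width on.

*Optimality for $c\ge n$.* Take $\beta=1$, $q=1/(n+1)$ and $a=1/(n+2)$, so that $q-a=aq$. Choose $X\in\mathbb R^{n\times n}$ and $Z\in\mathbb R^{n\times c}$ with the positive definite Gram matrices

$$
XX^\top=(1+a)I-a\mathbf 1\mathbf 1^\top,\qquad ZZ^\top=(1-q)I+q\mathbf 1\mathbf 1^\top .
$$

Suppose $(Xu)_+$ has support $S$ of size $s\ge1$. Let $X_S,Z_S$ consist of the rows in $S$, and let $h=X_Su$. The matrices $X_SX_S^\top$ and $Z_SZ_S^\top$ both act as scalars on $\operatorname{span}\mathbf 1$ and on $\mathbf 1^\perp$. The products of these scalars are $1-aq(s-1)(s-2)$ and $1-2aq$, respectively. Both are at most $1$, so

$$
\|Z^\top(Xu)_+\|_2^2=h^\top Z_SZ_S^\top h\le h^\top(X_SX_S^\top)^{-1}h\le\|u\|_2^2 .
$$

Thus $Z$ is feasible. Equality forces $s\le2$ and $(Xu)_+\propto\mathbf 1_S$. Conversely, for $|S|\in\{1,2\}$, the vector $u_S=X^\top\mathbf 1_S$ has $(Xu_S)_+=(1-a(|S|-1))\mathbf 1_S$ and attains equality.

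Form the network with the $n(n+1)/2$ neurons $(u_S,Z^\top(Xu_S)_+)$. Its output is $F^*=\sum_S\lambda_S\mathbf 1_S\mathbf 1_S^\top Z$ with all $\lambda_S>0$, and its cost is $\langle Z,F^*\rangle$. Set $Y=F^*+Z$. By (4), this network has value $g(Z)$, so $d^*=g(Z)$ by Lemma 5.

By (3) and (4), any network of value $d^*$ has output $F^*$ and satisfies $\langle Z,F_j\rangle=\rho_j$ for every $j$. The latter forces $v_j=Z^\top(Xu_j)_+$ and $\|v_j\|_2=\|u_j\|_2$. By the equality case above, each $F_j$ is then a multiple of one matrix $\mathbf 1_S\mathbf 1_S^\top Z$ with $|S|\in\{1,2\}$. These matrices are linearly independent, because the $\mathbf 1_S\mathbf 1_S^\top$ are and $Z$ has rank $n$. All of them occur in $F^*$, so at least $n(n+1)/2$ neurons are needed. ∎

#### A.1.3 Proof of Theorem 2

Since $M(U)\succeq0$, maximizing a concave quadratic gives the formula also used by Sahiner et al. (2021):

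$$
\Phi(U)=\max_{Z\in\mathbb R^{n\times c}}\big\{g(Z)+E(U,Z)\big\},\qquad E(U,Z):=\beta^2\sum_i\operatorname{tr}U_i-\langle Z,M(U)Z\rangle .
$$

The function $E$ is linear in $U$. By (2), a generator $uu^\top$ of $\mathcal C_i$ contributes $\beta^2\|u\|_2^2-\|Z^\top(Xu)_+\|_2^2$, which is nonnegative for feasible $Z$. Hence $\Phi(U)\ge g(Z^*)=p^*$ for every admissible $U$.

Now take an optimal network, with output $F^*$, cost $\rho^*$ and the partition from Lemma 5(b). Put $U_i=\frac1{2\beta}\sum_{j\in J_i}u_ju_j^\top\in\mathcal C_i$. For any $Z$, write $w_j=Z^\top(Xu_j)_+$. Since $v_j^\top w_j\le\frac\beta2\|v_j\|_2^2+\frac1{2\beta}\|w_j\|_2^2$,

$$
E(U,Z)=\sum_j\Big(\frac\beta2\|u_j\|_2^2-\frac1{2\beta}\|w_j\|_2^2\Big)\le\beta\rho^*-\langle Z,F^*\rangle .
$$

By (4), $g(Z)+E(U,Z)\le p^*$ for all $Z$, so $\Phi(U)\le p^*$. ∎

### A.2 Extensions to other architectures and losses

Sahiner et al. (2021) also state three variants of Theorem 1, and the argument covers each of them.

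*Average pooling and linear activation.* Appendix A.1.1 uses only that $u\mapsto(Xu)_+$ is linear on each of finitely many closed cones covering $\mathbb R^d$. For a convolutional network with patch matrices $X_k$ and global average pooling, replace this map by $u\mapsto\sum_k(X_ku)_+$. Replace $\mathcal R_i$ by the cones of the joint sign patterns $(D_i^k)_k$, and $D_iX$ by $\sum_kD_i^kX_k$. For linear activation, use $u\mapsto Xu$ and the single cone $\mathbb R^d$, whose norm is the ordinary nuclear norm.

*General convex losses.* Let $\ell:\mathbb R^{n\times c}\to\mathbb R$ be convex and bounded below. Use it in place of the squared loss in $L$ and $B$, and set $g(Z)=\inf_F\{\ell(F)+\langle Z,F\rangle\}$. Identity (4) is replaced by

$$
L(F,\rho)\ge g(Z)+\beta\rho-\langle Z,F\rangle,
$$

with equality when $-Z\in\partial\ell(F)$. Lemmas 3 and 5 are unchanged. If $\ell$ is differentiable, Lemma 4 holds with $Z^*=-\nabla\ell(F^*)$ and with $o(|t|+s)$ in place of the quadratic term.

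For non-differentiable $\ell$ we use one standard fact. If a finite convex function attains its minimum over a convex set at $x^*$, then it has a subgradient $\xi$ at $x^*$ such that $x^*$ also minimizes $\langle\xi,\cdot\rangle$ over that set (Rockafellar, 1970, Theorem 27.4). The pairs $(F,\rho)$ of all networks form a convex cone, by reweighting and concatenation, and $(F^*,\rho^*)$ minimizes $L$ over it. So for some $-Z^*\in\partial\ell(F^*)$, this pair also minimizes $\beta\rho-\langle Z^*,F\rangle$ over the cone. An attained minimum of a linear function on a cone is zero. Therefore $Z^*$ is feasible and $\beta\rho^*=\langle Z^*,F^*\rangle$, which gives $g(Z^*)=p^*$ as before.
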